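# RULES OF THUMB AND THEIR LIMIT STRENGTHS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the main theorem of Lettau and Uhlig (1995) on classifier system learning. In a finite discounted decision problem with positive transition probabilities, a vector of strengths without ties is a limit with positive probability, from some starting date and initial condition, if and only if it solves the linear system determined by its own ranking. The proof bounds the noise path by path, using the maximum of a random walk with negative drift. It needs no stochastic approximation theorem, differential equation, Poisson equation or martingale. The step sizes must be positive and nonincreasing, have a divergent sum, and be $o(1/\log t)$. This is weaker than the original assumption, and an example shows that the last condition cannot be relaxed.

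JEL Classification: C61, C63, D83

## 1 Introduction

An agent who chooses among rules of thumb by keeping score of their past performance need not learn the solution to her dynamic program. Lettau and Uhlig (1995) determine what she can learn in a finite problem with positive transition probabilities. Their Theorem 1 says that the possible limits of the scores, or strengths, among vectors without ties, are exactly the solutions of a linear system which agree with the ranking used to set up that system.[^1] Their proof imports a theorem of Métivier and Priouret (1984), which rests on a Poisson equation and a limiting differential equation. Further arguments with shifted sample paths and a product space then carry the conclusion over to the learning process. In this paper we prove both directions from two facts about finite Markov chains: the Markov property and convergence to the invariant distribution.

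The idea is as follows. Near a vector without ties the winning rules do not change, so the states form an ordinary Markov chain. At a solution of the linear system, the noise in each strength has mean zero. Subtract a small constant from it, so that its partial sums drift downwards, and consider the largest gain these sums will ever make from date $t$ onwards. This gain is a reserve out of which all future noise can be paid. It is $O(\log t)$, so it vanishes when multiplied by the step size. Once the reserve is added to the error in a strength, the update is bounded by a weighted average with no noise term. That one inequality shows both that the ranking survives and that the strengths converge. The same reserve shows that any vector which does not solve the linear system is eventually left behind.

We know of no later proof of the theorem as a whole. With the ranking held fixed, however, the algorithm is temporal difference learning with state aggregation, for which there are several convergence proofs. Singh, Jaakkola and Jordan (1995) and Tsitsiklis and Van Roy (1997) treat square summable step sizes by appealing to general stochastic approximation theorems. Regehr and Ayoub (2021) give an elementary proof for Q-learning, without aggregation and with square summable steps, quoting the Robbins–Monro theorem. The closest argument to ours is the pathwise proof of Kara and Yüksel (2023, Theorem 2.1). Their step sizes are reciprocal visit counts, which turns the noise into a sample mean. That device is unavailable here, since the steps of Lettau and Uhlig follow calendar time and may decay as slowly as $t^{-1/100}$. Lauand and Meyn (2024), Qian, Xie, Liu and Zhang (2026) and Liu, Xie and Zhang (2026) study calendar-time steps in much more general Markovian recursions. The last two papers obtain rates, by means of blocks of dates and a Poisson correction respectively, combined with supermartingale arguments. The proof below needs none of this apparatus. It also covers the survival of the ranking, a question which does not arise when behavior is held fixed.

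The ingredients are old. Freezing the ranking is the idea of Lettau and Uhlig. Separating the noise from a contraction in the maximum norm goes back to Tsitsiklis (1994) and Jaakkola, Jordan and Singh (1994). Adding a small correction to the iterate is the perturbation method described in Kushner and Yin (2003), and deterministic treatments of the noise appear in Kulkarni and Horn (1996) and Wang, Chong and Kulkarni (1996). The maximum of a walk with negative drift is the waiting time of Lindley (1952) and Loynes (1962), and we bound it by the classical Cramér–Lundberg exponential method. The inequality it satisfies is the one behind Garsia's (1965) proof of the maximal ergodic theorem. The step size condition $o(1/\log t)$ is familiar for martingale noise, see Benaïm (1999). Our contribution is to use this maximum as a one-sided correction, which makes the rest of the proof a few lines of algebra.

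Section 2 sets out the learning scheme. Section 3 analyzes it with a frozen ranking and states the theorem. Section 4 gives an example concerning the step sizes, and Section 5 concludes. Appendix A removes the freezing, and Appendix B proves the one probabilistic lemma.

[^1]: A revised version appeared as Lettau and Uhlig (1999). All numbering here refers to the 1995 text.

## 2 Classifier System Learning

There are finite sets $\mathcal S$ of states and $\mathcal A$ of actions, and a discount factor $0<\beta<1$. Action $a$ in state $s$ yields utility $u(s,a)$ and leads to state $s'$ with probability $\pi_{s,a}(s')>0$. There are $K$ rules. Rule $k$ is applicable on a subset of $\mathcal S$, where it prescribes the action $r_k(s)$, and every state has an applicable rule. A classifier is a rule together with a real number, its strength. Given strengths $\theta\in\mathbf R^K$, the *winner* in state $s$ is the strongest applicable classifier. Ties are settled by lottery.

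Learning starts at a date $t_0\ge1$ from a state $s_{t_0}$ and strengths $\theta_{t_0}$. We call this triple an *initial condition*. Each date $t\geq t_0$ has three steps.

1. The winner $k$ in state $s_t$ under $\theta_t$ takes the action $a=r_k(s_t)$.
2. The state $s_{t+1}$ is drawn from $\pi_{s_t,a}$. Let $l$ be the winner in state $s_{t+1}$, still under $\theta_t$.
3. Only the strength of classifier $k$ changes:

$$\theta_{t+1,k}=\theta_{t,k}+\gamma_{t+1}\big(u(s_t,a)+\beta\theta_{t,l}-\theta_{t,k}\big).\tag{1}$$

The step sizes form a deterministic *cooling sequence* with

$$\gamma_1\ge\gamma_2\ge\dots>0,\qquad \sum_t\gamma_t=\infty,\qquad \gamma_t\log t\to0.\tag{2}$$

In place of the last condition, Lettau and Uhlig require $\sum_t\gamma_t^p<\infty$ for some $p\ge2$. Their requirement implies ours, because $t\gamma_t^p\le\sum_j\gamma_j^p$ by monotonicity.

## 3 Asymptotic Behavior

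Call $\theta^*\in\mathbf R^K$ *strict* if in each state $s$ one applicable classifier, denoted $k(s)$, is strictly stronger than all other applicable ones. Fix such a vector. It determines the decision function $h(s)=r_{k(s)}(s)$, the positive transition matrix $\Pi(s,s')=\pi_{s,h(s)}(s')$, and the invariant distribution $\mu$ of $\Pi$, which is positive as well. Classifier $k$ is *active* if $k=k(s)$ for some $s$, and *inactive* otherwise. Define

$$\phi_k(\theta^*)=\sum_{s:\,k(s)=k}\mu(s)\Big(\theta^*_k-u(s,h(s))-\beta\sum_{s'}\Pi(s,s')\,\theta^*_{k(s')}\Big).\tag{3}$$

A strict vector $\theta^*$ is a *candidate limit strength vector* if $\phi(\theta^*)=0$. It is a *limit strength vector* if, from some initial condition, $\theta_t\to\theta^*$ with positive probability.

These are the notions of Lettau and Uhlig, slightly widened. They consider vectors with pairwise distinct entries, and all such vectors are strict. Formula (3) is their equation (12). Their consistency condition says that the indices $k(s)$ in (3) are the strict winners under $\theta^*$, and we have built this into the definition. As in their proof, the starting date and the strengths at that date may be chosen freely.[^2]

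[^2]: They also bound the strengths at date 1 from below. We never use such a bound. If it is imposed on $\theta^*$ and on all admissible initial strengths, the equivalence below still holds, since one may start at $\theta^*$ itself.

We first study the *frozen system*, in which $k(s)$ is declared the winner in state $s$ whatever the current strengths. Its states form a Markov chain with matrix $\Pi$. Let $(s_t)_{t\ge1}$ be the stationary version of this chain. The frozen system started in state $s$ at date $t_0$ is obtained by conditioning on $s_{t_0}=s$. This event has probability $\mu(s)>0$ for every $t_0$, so almost sure statements survive the conditioning.

Let $I_{t,k}$ be the indicator of $k(s_t)=k$, and put

$$x_t=\theta_t-\theta^*,\qquad d_t=u(s_t,h(s_t))+\beta\theta^*_{k(s_{t+1})}-\theta^*_{k(s_t)}.$$

Then $\phi_k(\theta^*)=-E[I_{t,k}d_t]$, and in the frozen system (1) becomes

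$$x_{t+1,k}=x_{t,k}+\gamma_{t+1}I_{t,k}\big(d_t+\beta x_{t,k(s_{t+1})}-x_{t,k}\big).\tag{4}$$

We write $\|\cdot\|$ for the maximum norm. The following lemma, proved in Appendix B, supplies the reserve described in the introduction.

**Lemma 1** *Let $F_t=F(s_t,s_{t+1})$ for a function $F:\mathcal S\times\mathcal S\to\mathbf R$ with $E[F_t]<0$.*

*(a) There are random variables $\eta_t\ge0$ such that, almost surely, $\eta_t\to0$ and*

$$\gamma_{t+1}F_t\le\eta_t-\eta_{t+1}\quad\text{for all }t.$$

*(b) Almost surely, $\sum_t\gamma_{t+1}F_t=-\infty$.*

The variable $\eta_t$ depends on the future of the chain. This does no harm, because we only use it path by path.

**Proposition 1** *If $x_t\to0$ with positive probability in the frozen system, from some initial condition, then $\phi(\theta^*)=0$.*

PROOF: Suppose $\phi_k(\theta^*)\ne0$. Choose a sign $\sigma=\pm1$ and $c>0$ with $E[\sigma I_{t,k}d_t+c]<0$. On any path with $x_t\to0$, equation (4) gives

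$$\sigma(x_{t+1,k}-x_{t,k})\le\gamma_{t+1}(\sigma I_{t,k}d_t+c)$$

for all large $t$. By Lemma 1(b), the right-hand side sums to $-\infty$ almost surely. This is incompatible with $x_t\to0$, so such paths have probability zero. •

**Proposition 2** *Suppose $\phi(\theta^*)=0$ and let $\epsilon>0$. Start the frozen system at date $t_0$ in any state, with $\|x_{t_0}\|\le\epsilon/2$ and $x_{t_0,k}=0$ for inactive $k$. Then the probability of the event*

$$\mathcal E=\{\,\|x_t\|\le\epsilon\text{ for all }t\ge t_0,\text{ and }x_t\to0\,\}$$

*tends to one as $t_0\to\infty$, uniformly over these states and strengths.*

PROOF: Take $t_0$ large enough that $\gamma_{t_0}\le1$, and let $\delta>0$. For each active $k$ and each sign $\sigma=\pm1$, the variable $F_t=I_{t,k}(\sigma d_t-\delta)$ has mean $-\delta E[I_{t,k}]<0$. Take $\eta_t$ from Lemma 1(a) and set

$$z_t=\sigma x_{t,k}+\eta_t,\qquad \alpha_t=\gamma_{t+1}I_{t,k}\in[0,1],$$

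suppressing the dependence on $k$, $\sigma$ and $\delta$. Inactive coordinates of $x_t$ remain zero and $\eta_t\ge0$, so

$$\|x_t\|\le\max_{k,\sigma}z_t.\tag{5}$$

The lemma says that $\alpha_t\sigma d_t+\eta_{t+1}\le\alpha_t\delta+\eta_t$. Multiply (4) by $\sigma$, add $\eta_{t+1}$, and use this inequality:

$$
\begin{aligned}
z_{t+1}&\le z_t+\alpha_t\big(\delta+\beta\|x_t\|-\sigma x_{t,k}\big)\\
&=(1-\alpha_t)\,z_t+\alpha_t\big(\delta+\eta_t+\beta\|x_t\|\big).
\end{aligned}\tag{6}
$$

*The errors stay small.* Take $\delta=(1-\beta)\epsilon/2$. Let $G$ be the event that $\eta_t\le\delta$ for all $t\ge t_0$ and all of the finitely many pairs $(k,\sigma)$. Since $\eta_t\to0$ almost surely, the probability of $G$ tends to one as $t_0\to\infty$. The same is true given $s_{t_0}=s$, because conditioning multiplies the probability of the complement by at most $1/\mu(s)$.

On $G$, every $z_{t_0}$ is at most $\epsilon/2+\delta\le\epsilon$. If every $z_t$ is at most $\epsilon$, then (5) and (6) give

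$$z_{t+1}\le(1-\alpha_t)\epsilon+\alpha_t(2\delta+\beta\epsilon)=\epsilon.$$

By induction and (5), $\|x_t\|\le\epsilon$ for all $t\ge t_0$ on $G$.

*The errors vanish.* On $G$, the number $R=\limsup_t\|x_t\|$ is finite. Now use (6) with an arbitrary $\delta>0$ and the corresponding $\eta_t$ and $z_t$. For any $b>\delta+\beta R$ and all large $t$,

$$z_{t+1}-b\le(1-\alpha_t)(z_t-b).$$

Lemma 1(b), applied to $-I_{t,k}$, gives $\sum_t\alpha_t=\infty$ almost surely. Iterating the last inequality therefore yields $\limsup_t z_t\le b$. By (5), $R\le b$, and hence $R\le\delta+\beta R$. Letting $\delta\to0$ along a sequence shows that $R=0$ almost surely on $G$. •

The two propositions carry over to the learning scheme itself.

**Theorem 1** *Let all transition probabilities be positive and let the cooling sequence satisfy (2). A strict vector $\theta^*$ is a limit strength vector if and only if it is a candidate limit strength vector.*

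*Moreover, a candidate $\theta^*$ has a neighborhood with the following property. If learning starts at date $t_0$ in any state, from strengths in that neighborhood which agree with $\theta^*$ on the inactive classifiers, then the probability that $\theta_t\to\theta^*$ tends to one as $t_0\to\infty$.*

The proof is in Appendix A. For vectors with distinct entries and cooling sequences with $\sum_t\gamma_t^p<\infty$, the first assertion is Theorem 1 of Lettau and Uhlig.

## 4 An Example

The logarithm in (2) enters through the size of the reserve, but it is not an artifact of the proof. Let there be one action and one rule. Let there be a good and a bad state, drawn independently at each date with probability $1/2$ each, with utilities $u_t=1$ and $u_t=-1$. Then (1) reads

$$\theta_{t+1}=\theta_t+\gamma_{t+1}\big(u_t-(1-\beta)\theta_t\big),$$

and the only candidate is $\theta^*=0$.

Suppose that the steps are positive and nonincreasing, but that $\gamma_n\log n\ge c>0$ for infinitely many $n$. We show that $\theta_t\to0$ has probability zero from every initial condition. The reason is that runs of luck have logarithmic length, as in Erdős and Rényi (1970).

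For each large such $n$, the dates in $[n/2,n)$ contain at least $n/(3m)$ disjoint blocks of $m=\lceil\log n\rceil$ consecutive dates. A given block consists entirely of good dates with probability $2^{-m}\ge n^{-\log2}/2$. The probability that no block does is at most $\exp\big(-n^{1-\log2}/(6m)\big)$, which tends to zero. Almost surely, therefore, there is an entirely good block for infinitely many of these $n$.

If $\theta_t\to0$, then eventually $|\theta_t|\le1/2$. Each late good block then raises the strength by at least $m\gamma_n/2\ge c/2$, which contradicts convergence. Thus, among positive nonincreasing sequences with divergent sum, $\gamma_t\log t\to0$ is exactly the condition under which Theorem 1 holds for every decision problem of Section 2.

## 5 Conclusion

We have derived the characterization of limit strength vectors from one lemma about walks with negative drift and one inequality, (6). The same argument identifies how slowly a nonincreasing cooling sequence may decay. Like the original theorem, the result does not cover limits at which classifiers tie for a win, such as Case III in Section 5 of Lettau and Uhlig. Nor does it say which candidate is reached from a given early initial condition.

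## Appendix

### A Proof of Theorem 1

Since $\theta^*$ is strict, there is $\epsilon>0$ such that the winners are $k(s)$, with no ties, whenever $\|\theta-\theta^*\|\le\epsilon$. Run the learning scheme and the frozen system from the same initial condition, using the same random numbers to draw the states. As long as $\|x_t\|\le\epsilon$, they choose the same winners, move to the same state and make the same update. Hence the event $\mathcal E$ of Proposition 2 has the same probability in both systems, for every initial condition.

If $\theta^*$ is a candidate, Proposition 2 now shows that it is a limit strength vector. It also gives the second assertion, with the neighborhood $\|\theta-\theta^*\|\le\epsilon/2$.

Conversely, suppose that $\theta_t\to\theta^*$ with positive probability under the learning scheme. Every convergent path satisfies $\|x_t\|\le\epsilon$ from some date on, and there are only countably many finite histories. So there is a history of positive probability, ending at some date $t_1$, given which $\mathcal E$ (with $t_1$ in place of $t_0$) has positive probability. The frozen system started from the resulting $(t_1,s_{t_1},\theta_{t_1})$ assigns the same probability to this event. By Proposition 1, $\phi(\theta^*)=0$. •

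### B A Lemma about Markov Chains

PROOF OF LEMMA 1: Put

$$W_{t,n}=F_t+\dots+F_{t+n-1},\qquad W_{t,0}=0,\qquad M_t=\sup_{n\ge0}W_{t,n}\ge0.$$

Since the rows of $\Pi^n$ converge to $\mu$, we have $E[W_{t,n}\mid s_t=s]/n\to E[F_t]<0$. Fix $L$ with $E[W_{t,L}\mid s_t=s]<0$ for every $s$. As a function of $\lambda$, the expectation $E[e^{\lambda W_{t,L}}\mid s_t=s]$ equals one at $\lambda=0$ and has a negative derivative there. So for some $\lambda>0$ it is at most some $\rho<1$, for every $s$. None of these constants depends on $t$.

Applying the Markov property every $L$ dates gives

$$E\big[e^{\lambda M_t}\big]\le\sum_{n\ge0}E\big[e^{\lambda W_{t,n}}\big]\le e^{\lambda L\max|F|}\sum_{n\ge0}\rho^{\lfloor n/L\rfloor}<\infty,$$

uniformly in $t$. Hence $\sum_t t^{-2}e^{\lambda M_t}$ has finite expectation. Almost surely, then, every $M_t$ is finite, and $M_t\le(2/\lambda)\log t$ for all large $t$.

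Set $\eta_t=\gamma_{t+1}M_t$, which tends to zero almost surely by (2). The definition of $M_t$ gives $M_t\ge F_t+M_{t+1}$. Since $\gamma_{t+2}\le\gamma_{t+1}$ and $M_{t+1}\ge0$,

$$\gamma_{t+1}F_t\le\gamma_{t+1}M_t-\gamma_{t+1}M_{t+1}\le\eta_t-\eta_{t+1}.$$

This proves (a). For (b), choose $c>0$ with $E[F_t]+c<0$, apply (a) to $F+c$, and sum:

$$\sum_{t=1}^T\gamma_{t+1}F_t\le\eta_1-c\sum_{t=1}^T\gamma_{t+1}\longrightarrow-\infty.\quad\bullet$$
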